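\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb,hyperref}
\hypersetup{hidelinks}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[total={6in, 8in}]{geometry}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{A Short Proof of Supermodularity for Sparse Approximate Solutions to Max-Plus Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this note, we revisit the theorem of Tsilivis, Tsiamis and Maragos that the $\ell_p$ error of a max-plus equation is a decreasing and supermodular function of the support set. We prove it in a few lines, for every $0<p<\infty$, by asking only which set contains the best column of each row. The same question gives the approximation ratio of their greedy algorithm, in a slightly sharper form, and a guarantee for the $\ell_\infty$ problem. No proof relies on an outside result.
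\end{abstract}

\section{Introduction}

Sparse approximation seeks to explain data by a few elements of a dictionary. In scheduling, optimal control and piecewise-linear fitting, these elements are combined by maxima and additions, and the natural setting is \emph{max-plus} algebra~\cite{Cuni79,Butk10}. There, a vector is sparse when most of its entries are $-\infty$. Tsiamis and Maragos~\cite{TsMa19} showed that the $\ell_1$ error of a max-plus equation is a decreasing and supermodular function of the support, so that a small support can be selected greedily. The main theorem of Tsilivis, Tsiamis and Maragos~\cite[Theorem~1]{TTM20} extends this to every finite $p$, with an application to convex regression.

Two routes to that theorem are known to us. The proof in~\cite{TTM20} estimates the submodularity ratio of Das and Kempe~\cite{DaKe18}, after sorting the rows into three families of index sets. A shorter route is pointed out for $p=1$ in~\cite{TsMa19}, following Gaubert, McEneaney and Qu~\cite{GMQ11}, and it works for all $p$. It rewrites the error as the cost of a facility location problem, whose supermodularity is classical~\cite{Frie74,NWF78}. In both \cite{TsMa19} and~\cite{TTM20}, the greedy guarantee then needs two further results: that truncation preserves supermodularity, and Wolsey's theorem on submodular cover~\cite{Wols82}. The theory was later carried to weighted lattices in~\cite{TTM22}, whose text we have not been able to consult.

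This note contributes the following:
a) We prove the theorem of~\cite{TTM20} directly from the definitions, by order comparisons alone. There is no ratio, no reduction to another problem and no formula for marginal gains.
b) We obtain the approximation ratio of~\cite{TTM20} from the same comparison, without truncation or Wolsey's theorem.
c) We observe that any non-decreasing loss may replace the $p$-th power. This gives a logarithmic guarantee for the $\ell_\infty$ problem, which is treated by a heuristic in~\cite{TTM20}.
The underlying ideas are classical and are credited where they are used; what we claim is a shorter derivation. The saving over~\cite{TTM20} is large. The saving over the facility location route, which is already short, consists of the few steps listed after Theorem~\ref{thm:main}.

\section{Background Concepts}

We keep the notation of~\cite{TTM20}. Thus $\vee$ and $\wedge$ denote maximum and minimum, and vectors and matrices are boldface. Inequalities between vectors, and the sum of a vector and a scalar, are understood componentwise. Throughout, $\mathbf{A}\in\mathbb{R}^{m\times n}$, $\mathbf{b}\in\mathbb{R}^m$, $J=\{1,\ldots,n\}$ and $0<p<\infty$.

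\subsection{Max-plus algebra}

Let $\mathbb{R}_{\max}=\mathbb{R}\cup\{-\infty\}$. The \emph{support} of $\mathbf{x}\in\mathbb{R}_{\max}^n$ is $\supp(\mathbf{x})=\{j : x_j\neq-\infty\}$. The max-plus product, and the \emph{principal solution} $\hat{\mathbf{x}}\in\mathbb{R}^n$ of $\mathbf{A}\boxplus\mathbf{x}=\mathbf{b}$, are given by~\cite{Cuni79}
\begin{equation}
[\mathbf{A}\boxplus\mathbf{x}]_i=\bigvee_{j\in J}(A_{ij}+x_j),
\qquad
\hat{x}_j=\bigwedge_{i=1}^m(b_i-A_{ij}).
\end{equation}
They satisfy
\begin{equation}\label{eq:res}
\mathbf{A}\boxplus\mathbf{x}\leq\mathbf{b}\iff\mathbf{x}\leq\hat{\mathbf{x}},
\end{equation}
since both sides say that $x_j\leq b_i-A_{ij}$ for all $i,j$. For $T\subseteq J$, we write $\hat{\mathbf{x}}|_T$ for the vector that agrees with $\hat{\mathbf{x}}$ on $T$ and is $-\infty$ elsewhere.

\subsection{Supermodularity}

A function $f:2^J\to\mathbb{R}$ is \emph{decreasing} if $f(B)\leq f(C)$ whenever $C\subseteq B$. It is \emph{supermodular} if
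\begin{equation}\label{eq:super}
f(B)+f(C\cup\{k\})\leq f(B\cup\{k\})+f(C)
\qquad\text{for all } C\subseteq B\subseteq J,\ k\in J\setminus B.
\end{equation}
This is the definition used in~\cite{TTM20}, with the terms arranged so that nothing is subtracted.

\section{Supermodularity of the approximation error}

Given $\epsilon\geq0$, the problem studied in~\cite{TTM20} is
\begin{equation}\label{eq:problem}
\min_{\mathbf{x}\in\mathbb{R}_{\max}^n}|\supp(\mathbf{x})|
\quad\text{s.t.}\quad
\|\mathbf{b}-\mathbf{A}\boxplus\mathbf{x}\|_p^p\leq\epsilon,
\quad
\mathbf{A}\boxplus\mathbf{x}\leq\mathbf{b}.
\end{equation}
We first recall from~\cite{TsMa19,TTM20} why only the support has to be chosen. This motivates the error function, but is not used in the proof of Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:support}
If $\supp(\mathbf{x})=T$ and $\mathbf{A}\boxplus\mathbf{x}\leq\mathbf{b}$, then
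$\mathbf{A}\boxplus\mathbf{x}\leq\mathbf{A}\boxplus\hat{\mathbf{x}}|_T\leq\mathbf{b}$.
\end{lemma}
\begin{proof}
By~\eqref{eq:res}, $\mathbf{x}\leq\hat{\mathbf{x}}|_T\leq\hat{\mathbf{x}}$ and $\mathbf{A}\boxplus\hat{\mathbf{x}}\leq\mathbf{b}$. The product with $\mathbf{A}$ preserves order.
\end{proof}

\begin{definition}[\cite{TsMa19,TTM20}]
The \emph{error of row $i$} on a set $T\subseteq J$ is
\begin{equation}\label{eq:rowerror}
e_i(T)=b_i-\bigvee_{j\in T}(A_{ij}+\hat{x}_j)\quad\text{if }T\neq\emptyset,
\qquad
e_i(\emptyset)=\bigvee_{j\in J}e_i(\{j\}).
\end{equation}
It is non-negative, since $\hat{x}_j\leq b_i-A_{ij}$. The \emph{error vector} is $\mathbf{e}(T)=[e_i(T)]$, and the \emph{error function} is $E_p(T)=\sum_{i=1}^m e_i(T)^p$.
\end{definition}

By Lemma~\ref{lem:support}, problem~\eqref{eq:problem} asks for a smallest non-empty $T$ with $E_p(T)\leq\epsilon$. We now prove the main theorem of~\cite{TTM20}.

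\begin{theorem}\label{thm:main}
For every $0<p<\infty$, the function $E_p$ is decreasing and supermodular on $2^J$.
\end{theorem}
\begin{proof}
Let $C\subseteq B\subseteq J$ and $k\in J\setminus B$, and fix a row $i$. The function $e_i$ is decreasing, because a maximum over more columns is no smaller, and $e_i(\emptyset)\geq e_i(\{j\})$ for all $j$.

A column that maximizes $A_{ij}+\hat{x}_j$ over $B\cup\{k\}$ lies in one of the two subsets $B$ and $C\cup\{k\}$. That subset has error exactly $e_i(B\cup\{k\})$. The other contains $C$, so its error is at most $e_i(C)$. As $p$-th powers preserve order on $[0,\infty)$,
\[
e_i(B)^p\leq e_i(C)^p
\qquad\text{and}\qquad
e_i(B)^p+e_i(C\cup\{k\})^p\leq e_i(B\cup\{k\})^p+e_i(C)^p.
\]
Summing over $i$ proves both claims.
\end{proof}

Ties between columns do not matter, since any maximizer will do. Empty $B$ or $C$ need no separate argument, since the subset that contains the maximizer is not empty.

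For comparison, here is what the facility location route requires. Its usual form (see~\cite[Section~4]{Emme26} for a recent instance) would introduce the costs $c_{ij}=e_i(\{j\})^p$, show that $e_i(T)^p=\bigwedge_{j\in T}c_{ij}$ for $T\neq\emptyset$, and derive the gain formula
\[
E_p(T)-E_p(T\cup\{k\})=\sum_{i=1}^m\max\bigl(0,\,e_i(T)^p-c_{ik}\bigr).
\]
One then checks the formula at $T=\emptyset$ and uses the monotonicity of $e_i$. Its other form starts from the lemma that $g(T)=\bigvee_{j\in T}w_j$, with $w_j\geq0$ and $g(\emptyset)=0$, is submodular, because $g(S)\vee g(T)=g(S\cup T)$ and $g(S)\wedge g(T)\geq g(S\cap T)$; see, e.g.,~\cite{Bilm20}. One then introduces the weights $w_{ij}=e_i(\emptyset)^p-c_{ij}$ and verifies that $E_p(\emptyset)-E_p$ is a sum of such functions. This second form is the closest to our proof, and the observation about the maximizer comes from it. Applying that observation to the row errors themselves, before any power is taken, removes the costs, the weights and the identities that relate them to $E_p$.

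The proof used no property of $t\mapsto t^p$ except that it preserves order. Hence it applies word for word to
\begin{equation}
E_\varphi(T)=\sum_{i=1}^m\varphi\bigl(e_i(T)\bigr),
\qquad\varphi:[0,\infty)\to\mathbb{R}\ \text{non-decreasing}.
\end{equation}
Algorithm~\ref{alg:greedy} is the greedy method of~\cite{TsMa19,TTM20}, written for such a loss. We let it select at least one column, because the vector with empty support is never feasible in~\eqref{eq:problem}. If $E_\varphi(\emptyset)\leq\epsilon$, it returns a single column, which is optimal. The next proposition covers all other feasible cases.

\begin{algorithm}[ht]
\SetKwInOut{Input}{Input}
\Input{$\mathbf{A},\mathbf{b},\varphi,\epsilon$}
\If{$E_\varphi(J)>\epsilon$}{\textbf{return} Infeasible}
$T_0=\emptyset$, $t=0$\\
\Repeat{$E_\varphi(T_t)\leq\epsilon$}{
choose $j\in J\setminus T_t$ that minimizes $E_\varphi(T_t\cup\{j\})$\\
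$T_{t+1}=T_t\cup\{j\}$, $t=t+1$
}
\textbf{return} $T_t$
\caption{Greedy selection of a support}
\label{alg:greedy}
\end{algorithm}

\begin{proposition}\label{prop:ratio}
Let $T^*$ be a set of size $s$ with $E_\varphi(T^*)\leq\epsilon<E_\varphi(\emptyset)$. Then Algorithm~\ref{alg:greedy} returns a set $T_r$ of size
\begin{equation}\label{eq:ratio}
r\leq1+s\ln\frac{E_\varphi(\emptyset)-\epsilon}{E_\varphi(T_{r-1})-\epsilon}.
\end{equation}
\end{proposition}
\begin{proof}
The hypothesis gives $s\geq1$ and $E_\varphi(J)\leq\epsilon$, so the algorithm returns a set $T_r$. Let $0\leq t<r$, fix a row $i$, and consider the sets $T_t\cup\{j\}$ for $j\in T^*$. For a column $j$ that maximizes $A_{ij}+\hat{x}_j$ over $T^*$, the error is at most $e_i(T^*)$. For each of the other $s-1$ columns, it is at most $e_i(T_t)$. Applying $\varphi$ and summing gives the second inequality in
\begin{equation}\label{eq:average}
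sE_\varphi(T_{t+1})\leq\sum_{j\in T^*}E_\varphi(T_t\cup\{j\})\leq E_\varphi(T^*)+(s-1)E_\varphi(T_t).
\end{equation}
The first holds term by term: by the greedy choice if $j\notin T_t$, and by monotonicity if $j\in T_t$. Since $E_\varphi(T^*)\leq\epsilon<E_\varphi(T_t)$, it follows that
\[
E_\varphi(T_{t+1})-\epsilon\leq(1-1/s)\bigl(E_\varphi(T_t)-\epsilon\bigr)\leq\exp(-1/s)\bigl(E_\varphi(T_t)-\epsilon\bigr).
\]
Therefore $0<E_\varphi(T_{r-1})-\epsilon\leq\exp(-(r-1)/s)\,(E_\varphi(\emptyset)-\epsilon)$. Taking logarithms gives~\eqref{eq:ratio}.
\end{proof}

Take $\varphi(t)=t^p$, an optimal support $T^*$, and $\Delta=\bigvee_{i,j}(b_i-A_{ij}-\hat{x}_j)$. Since $E_p(\emptyset)\leq m\Delta^p$, we obtain
\begin{equation}\label{eq:lpratio}
\frac{|T_r|}{|T^*|}\leq\frac{1}{|T^*|}+\ln\frac{m\Delta^p-\epsilon}{E_p(T_{r-1})-\epsilon}.
\end{equation}
This is~\cite[Proposition~3]{TTM20}, with $1/|T^*|$ in place of the leading $1$. Contraction by a factor $1-1/s$ is the standard analysis of greedy methods~\cite{NWF78}. The row-by-row averaging in~\eqref{eq:average} is the integral case of an argument of Young for $k$-medians, see~\cite[Section~6]{Youn00} and~\cite[Lemma~2.2]{Youn25}.

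\subsection{Sparse vectors with bounded \texorpdfstring{$\ell_\infty$}{l-infinity} error}

The last step in the proof of Theorem~\ref{thm:main} is a sum over the rows. An example from~\cite{TTM20} shows that a maximum cannot take its place.

\begin{example}
Let
\[
\mathbf{A}=\begin{pmatrix}0&5&2\\4&1&0\\0&1&0\end{pmatrix},\qquad
\mathbf{b}=\begin{pmatrix}3\\1\\0\end{pmatrix},\qquad\text{so that}\quad
\hat{\mathbf{x}}=\begin{pmatrix}-3\\-2\\0\end{pmatrix}.
\]
For $C=\{3\}$, $B=\{1,3\}$ and $k=2$, we have
\[
\mathbf{e}(B)=(1,0,0)^\intercal,\quad
\mathbf{e}(C\cup\{k\})=(0,1,0)^\intercal,\quad
\mathbf{e}(B\cup\{k\})=\mathbf{0},\quad
\mathbf{e}(C)=(1,1,0)^\intercal.
\]
The best column of the first row lies in $C\cup\{k\}$, and that of the second lies in $B$. For $E_p$, inequality~\eqref{eq:super} reads $1+1\leq0+2$. For $\|\mathbf{e}(\cdot)\|_\infty$ it would read $1+1\leq0+1$, which is false.
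\end{example}

We can, however, keep the sum and change the loss. For $\delta\geq0$, consider the second problem of~\cite{TTM20}, in which $\mathbf{A}\boxplus\mathbf{x}\leq\mathbf{b}$ is not required:
\begin{equation}\label{eq:infty}
\min_{\mathbf{x}\in\mathbb{R}_{\max}^n}|\supp(\mathbf{x})|
\quad\text{s.t.}\quad
\|\mathbf{b}-\mathbf{A}\boxplus\mathbf{x}\|_\infty\leq\delta.
\end{equation}

\begin{proposition}\label{prop:infty}
Suppose that~\eqref{eq:infty} is feasible, with optimal value $s$. Let $\varphi$ be the indicator function of $(2\delta,\infty)$ and let $\epsilon=0$. Then Algorithm~\ref{alg:greedy} returns a set $T_r$ such that $\hat{\mathbf{x}}|_{T_r}+\delta$ is feasible in~\eqref{eq:infty} and $r\leq1+s\ln m$.
\end{proposition}
\begin{proof}
Here $E_\varphi(T)$ counts the rows whose error exceeds $2\delta$. Let $\mathbf{x}$ be optimal, with support $T^*\neq\emptyset$. Since $\mathbf{A}\boxplus(\mathbf{x}-\delta)\leq\mathbf{b}$, Lemma~\ref{lem:support} gives
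\[
\mathbf{A}\boxplus\hat{\mathbf{x}}|_{T^*}\geq\mathbf{A}\boxplus(\mathbf{x}-\delta)\geq\mathbf{b}-2\delta.
\]
Thus $E_\varphi(T^*)=0$, and the algorithm returns a set $T_r$ with $\mathbf{0}\leq\mathbf{e}(T_r)\leq2\delta$. The residual of $\hat{\mathbf{x}}|_{T_r}+\delta$ is $\mathbf{e}(T_r)-\delta$, whose entries lie in $[-\delta,\delta]$. If $E_\varphi(\emptyset)=0$, then $r=1$. Otherwise, apply~\eqref{eq:ratio} with $E_\varphi(\emptyset)\leq m$ and $E_\varphi(T_{r-1})\geq1$.
\end{proof}

With this loss, the method is greedy set cover, and the logarithmic bound is the classical one~\cite{John74,Lova75}. For $\delta=0$, the connection with set cover is~\cite[Theorem~1]{TsMa19}.

\section{Application to convex regression}

In the regression problem of~\cite{TTM20}, one is given data $(\mathbf{y}_i,f_i)$, $i=1,\ldots,m$, and candidate slopes $\mathbf{a}_1,\ldots,\mathbf{a}_n$. The task is to choose intercepts $x_j\in\mathbb{R}_{\max}$ so that
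\begin{equation}
h(\mathbf{y})=\bigvee_{j\in J}(\mathbf{a}_j^\intercal\mathbf{y}+x_j)
\end{equation}
fits the data with few affine terms. With $A_{ij}=\mathbf{a}_j^\intercal\mathbf{y}_i$ and $b_i=f_i$, the fitted values are $\mathbf{A}\boxplus\mathbf{x}$ and the number of terms is $|\supp(\mathbf{x})|$. Hence~\eqref{eq:lpratio} bounds the size of the greedy $\ell_p$ fit from below. Moreover, if some $s$ of the slopes can fit all the data within $\delta$, then Proposition~\ref{prop:infty} finds a fit within $\delta$ that has at most $1+s\ln m$ terms.

\section{Conclusions and Future Work}

The error of each row of a max-plus equation is decided by a single column. This fact alone gives the supermodularity theorem of~\cite{TTM20} and its greedy guarantee, for every non-decreasing loss. It relies on the constraint $\mathbf{A}\boxplus\mathbf{x}\leq\mathbf{b}$, which makes the best coefficient of a column independent of the other selected columns. For $p=\infty$, a shift by $\delta$ removes that constraint. The argument does not show how to remove it for finite $p$, and we leave this for future work.

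\end{document}
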